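# Tight approximability of the maximum feasible subsystem problem on interval matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ constraints $\ell_i\le a_i^Tx\le u_i$ in $n$ non-negative variables, the problem MRFS asks for a largest feasible subsystem. We study the case in which each $a_i$ is a 0/1-vector with consecutive ones and no bound may be violated. Elbassioni, Raman, Ray and Sitters proved that this case is APX-hard, gave a $(\sqrt{\mathrm{OPT}}\log n)$-approximation, and asked whether a polylogarithmic ratio is possible. Our contributions are:

1. A $(2+\sqrt2)\sqrt{\mathrm{OPT}}$-approximation, and a proof that the exponent $1/2$ is optimal. Unless FPT = W[1], no polynomial-time algorithm has ratio $\mathrm{OPT}^{1/2-\epsilon}$ or $n^{1-\epsilon}$, for any fixed $\epsilon>0$.

2. A negative answer to their question. For every constant $c$, approximation within $\log^c m$ is NP-hard.

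Both lower bounds hold for equations with integer right-hand sides at most $m$, even when all rows share a column. As an intermediate step, we show that Max 2-CSP with $K$ variables has no polynomial-time $K^{1-\epsilon}$-approximation unless FPT = W[1].

## 1 Introduction

When a system of linear constraints has no solution, it is natural to ask how many of its constraints can hold together. A basic special case arises when each constraint prescribes the length of an interval whose endpoints have a known order on the line. The constraint matrix then has consecutive ones in every row, and is called an *interval matrix*. Feasibility is a shortest-path problem, but selecting a largest feasible subsystem is much harder.

In this paper we determine how much harder it is, up to an arbitrarily small change in the exponent of the approximation ratio, assuming FPT ≠ W[1].

### 1.1 Related work

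Elbassioni, Raman, Ray and Sitters [9] studied MRFS with 0/1-coefficients. For interval matrices they found that much depends on whether the upper bounds may be exceeded by a factor $1+\epsilon$. If they may, and the bounds are polynomially large, there is a quasi-polynomial time approximation scheme. Grandoni and Rothvoss [12] later gave a polynomial-time $(1+\epsilon,1+\epsilon)$-approximation for polynomially bounded integer data.

If the bounds must be respected, the results of [9] are APX-hardness (Theorem 4.2 there) and a $(\sqrt{\mathrm{OPT}}\log n)$-approximation (Theorem 4.3(i)). The existence of a polylogarithmic approximation was left open. For general 0/1-matrices with exponentially large bounds, Chalermsook, Laekhanukit and Nanongkai [5] improved the hardness exponent of [9] from $1/3-\epsilon$ to $1-\epsilon$. Their instances are not interval matrices.

The closest lower bounds concern equations in two variables. Feige and Reichman [10] proved that satisfying the most such equations modulo a large prime $p$ is NP-hard to approximate within $p^{\Omega(1)}$. O'Donnell, Wu and Zhou [14] excluded every constant ratio for difference equations over the integers or the reals, under the Unique Games Conjecture. A proof of that conjecture was recently announced [15].

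For Max 2-CSP with $K$ variables, Dinur and Manurangsi [6] excluded a polynomial-time ratio $K^{1-o(1)}$ under the Exponential Time Hypothesis (ETH). Guruswami et al. [13] derived a constant gap against fixed-parameter algorithms from ETH. A refutation of ETH has since been announced [16], so it matters whether such bounds follow from the weaker assumption FPT ≠ W[1]. Under that assumption, a gap of $k^{1-\epsilon}$ was recently shown for $k$-Clique [19]. A gap in clique size does not by itself give a gap in the number of satisfied constraints. Our proofs use neither ETH nor the results of [15, 16, 19].

### 1.2 Our results

Table 1 compares our bounds with those of [9]. The main result is its last row: the square root in the algorithm of [9] cannot be replaced by a smaller power. The logarithmic factor in that algorithm, on the other hand, can be removed.

| | In [9] | In this paper | Assumption |
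|---|---|---|---|
| Approximation | $\sqrt{\mathrm{OPT}}\log n$ | $\min\{(2+\sqrt2)\sqrt{\mathrm{OPT}},\,n\}$ | none |
| Inapproximability | some constant $>1$ | $\log^c m$ | P ≠ NP |
| | | $2^{\log^{1-\epsilon}m}$ | NP ⊄ QP |
| | | $\mathrm{OPT}^{1/2-\epsilon}$ and $n^{1-\epsilon}$ | FPT ≠ W[1] |

*Table 1: Polynomial-time approximability of MRFS on interval matrices without violation. Here $c$ and $\epsilon$ are arbitrary positive constants, and QP is deterministic quasi-polynomial time.*

The bounds are tight as functions of OPT and of $n$. We do not claim tightness as a function of $m$. In the instances behind the last row, OPT and $n$ are polylogarithmic in $m$.

The lower bounds have two ingredients. The first is a deterministic reduction from Clique to 2-CSP, in which a yes-instance lets all $\binom K2$ constraints hold and a no-instance lets at most $K^{1+\epsilon}$ hold. The second embeds any bipartite 2-CSP on $K$ variables into an interval matrix with fewer than $K$ columns. It changes the optimum by only $O(K^{1+\epsilon})$ when there are no parallel constraints.

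Several of the tools are borrowed.

- Encoding a table by a polynomial and checking many entries along a curve comes from the PCP theorem [1]. Certifying zeros by a quotient is as in [2].
- The pairwise agreement of restrictions of a symmetric polynomial is familiar from key distribution [3].
- Lemma 3.3 adapts the walk-counting argument in the agreement theorem of [6]. Its hypothesis extends the notion of a $c$-closed graph [11].
- The embedding uses $B_h$-sets [4].
- The algorithm refines the Erdős–Szekeres approach of [9], using a weighted form of Seidenberg's argument [18].

Section 2 fixes notation. Section 3 treats 2-CSP. Section 4 contains the algorithm and the lower bounds for interval matrices. Section 5 applies the lower bounds to difference equations, and Section 6 lists open questions.

## 2 Notation and Preliminaries

Logarithms are to base 2, and $[K]=\{1,\dots,K\}$. We identify the $n$ columns of an interval matrix with the edges of a path whose vertices are consecutive integers. A row is an interval $I=[s_I,t_I]$ of this path, with bounds $0\le\ell_I\le u_I$. For a vector $x\ge0$ indexed by the edges, $x(I)$ is the sum of $x$ over the edges of $I$.

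A set of rows is *feasible* if some $x\ge0$ satisfies $\ell_I\le x(I)\le u_I$ for all of them. We write OPT for the size of a largest feasible set, and $L=\max_I\ell_I$. The rows form a *clique* if they have a common edge.

A *2-CSP* $\Psi$ has $K$ variables over an alphabet $[q]$, and a list of constraints. Each constraint names two distinct variables and explicitly lists the allowed pairs of labels. We write $\mathrm{val}(\Psi)$ for the largest *number* of constraints satisfied by one labeling. The instance is *bipartite* if its constraint graph is.

Clique is W[1]-complete [8]. Thus FPT = W[1] if one can decide whether an $N$-vertex graph has a $k$-clique in time $F(k)N^{O(1)}$, with $F$ computable. For the results in terms of $m$ we use the following known bounds.

**Proposition 2.1.** *Consider the problem of distinguishing satisfiable bipartite 2-CSPs of size $S$ from those in which at most a $\theta$ fraction of the constraints can be satisfied.*

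*(i) For every $c>0$ and $\theta=\log^{-c}S$, the problem is NP-hard [7, Corollary 1.4].*

*(ii) For every $\epsilon>0$ and $\theta=2^{-\log^{1-\epsilon}S}$, it is NP-hard under quasi-polynomial time reductions [1, 17].*

Parallel constraints are allowed here, so weights are not needed. We also use two elementary facts about a graph with $\nu$ vertices.

- If it has more than $\Delta\nu$ edges, then it has a non-empty induced subgraph of minimum degree greater than $\Delta$.
- If it has no cycle of length at most $2r$, then it has at most $2\nu^{1+1/r}$ edges. Otherwise the first fact gives a subgraph of minimum degree greater than $\nu^{1/r}+1$, in which a ball of radius $r$ has more than $\nu$ vertices.

## 3 Constraint satisfaction with few variables

**Theorem 3.1.** *For every integer $r\ge2$ there are a constant $c$, a computable function $N_0$, and a deterministic algorithm with the following property. Given $k\ge2$ and a graph $G_0$ with $N\ge N_0(k)$ vertices, it constructs in time $N^c$ a 2-CSP $\Psi$ with $K=\lceil\log N\rceil^r$ variables and one constraint on each pair of variables, such that:*

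*(i) if $G_0$ has a $k$-clique, then $\mathrm{val}(\Psi)=\binom K2$;*

*(ii) otherwise, $\mathrm{val}(\Psi)\le K^{1+2/r}$.*

The constant $c$ does not depend on $k$. Graphs with fewer than $N_0(k)$ vertices can be handled by brute force. Hence a polynomial-time $K^{1-\epsilon}$-approximation for Max 2-CSP implies FPT = W[1].

We first describe a clique by a polynomial curve, each point of which has $O(\log N)$ bits. We then distribute the curve among the variables so that any $K^{1+2/r}+1$ satisfied constraints force many variables to agree with one curve.

Throughout this section we use the parameters

$$\Lambda=\lceil\log N\rceil,\qquad K=\Lambda^r,\qquad h=\lceil\Lambda^{1/(3r)}\rceil,\qquad s=\lceil\Lambda/\log h\rceil,$$

$$d=2hk^3,\qquad D=(r+1)d,\qquad T=2D^r.$$

Let $\mathbb F=\mathbb F_p$ for a prime $p$ with $K^{2r+4}\le p\le2K^{2r+4}$. Then

$$s\log p=O_r(\Lambda),\qquad T=O_{k,r}(\Lambda^{1/3}),\qquad shD=O_{k,r}(\Lambda^{4/3}).\tag{3.1}$$

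We assume that $N$ is large in terms of $k$ and $r$. Every use of this assumption is an explicit inequality between the parameters, so the threshold $N_0$ is computable.

### 3.1 From cliques to curves

Let $H=\{0,\dots,h-1\}\subseteq\mathbb F$. Since $h^s\ge N$, we may name the vertices of $G_0$ by distinct points of $H^s$. Let $P$ be the polynomial in $2s$ variables, of degree less than $h$ in each, whose value on $H^s\times H^s$ is $0$ at pairs naming adjacent vertices and $1$ at all other pairs. It has at most $h^{2s}\le(2Nh)^2$ monomials and can be computed by interpolation in polynomial time.

Choose distinct elements $\tau_{ij}\in\mathbb F$ for $1\le i<j\le k$. Choose polynomials $a_1,a_2$ of degree less than $k^2$ with $a_1(\tau_{ij})=i$ and $a_2(\tau_{ij})=j$, and put $a_0(Z)=Z$. Define

$$Q(Z)=\prod_{y\in H}(Z-y),\qquad A(Z)=\prod_{i=1}^k(Z-i),\qquad B(Z)=\prod_{i<j}(Z-\tau_{ij}).$$

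A *curve* is a triple $\gamma=(\xi,\eta,\zeta)$ of vectors in $\mathbb F[Z]^s$. It *passes the test at* $z\in\mathbb F$ if

$$Q(\xi_l(z))=A(z)\,\eta_l(z)\qquad(l=1,\dots,s),\tag{3.2}$$

$$P\big(\xi(a_1(z)),\,\xi(a_2(z))\big)=B(z)\sum_{l=1}^s z^{(l-1)d}\,\zeta_l(z).\tag{3.3}$$

The test depends only on $z$ and on the three vectors $\gamma(a_\sigma(z))\in\mathbb F^{3s}$, for $\sigma=0,1,2$.

**Lemma 3.1.** *If $G_0$ has a $k$-clique, then some curve of degree less than $d$ passes at every point. Otherwise, every curve of degree less than $D$ passes at no more than $2shk^2D$ points.*

*Proof.* Given a clique, choose $\xi$ of degree less than $k$ so that $\xi(1),\dots,\xi(k)$ are its vertices. Then $A$ divides $Q(\xi_l)$, and we let $\eta_l$ be the quotient. Its degree is less than $hk\le d$. Likewise, $B$ divides $P(\xi\circ a_1,\xi\circ a_2)$, and the quotient has degree less than $2shk^3=sd$. Cutting its coefficient sequence into $s$ blocks of length $d$ gives $\zeta$.

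For a curve of degree less than $D$, both sides of (3.2) and (3.3) have degree at most $2shk^2D$ in $z$. If the curve passes at more points than this, all these equations are polynomial identities. Then (3.2) at $z=i$ gives $\xi(i)\in H^s$. Equation (3.3) at $z=\tau_{ij}$ shows that $\xi(i)$ and $\xi(j)$ name adjacent vertices. So $G_0$ has a $k$-clique. ∎

### 3.2 Two auxiliary lemmas

We need evaluation points on which no polynomial of low degree has many disjoint zeros.

**Lemma 3.2.** *In time $N^{O(1)}$ one can find distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$ with the following property. Let $1\le j<r$, and let $E$ be a non-zero polynomial over $\mathbb F$ in $j$ variables, of degree less than $D$ in each. Then there are no $T$ tuples $(u_1,\dots,u_j)\in[K]^j$, with all $jT$ entries different, that all satisfy $E(\alpha_{u_1},\dots,\alpha_{u_j})=0$.*

*Proof.* Put $\alpha_u=\psi(u)$, where $\psi$ is a uniformly random polynomial of degree less than $rT$. Any $rT$ of these values are independent and uniform. The probability that some two coincide is at most $K^2/p<1/2$.

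For each $j$ there are at most $p^{D^r}=p^{T/2}$ polynomials $E$ and at most $K^{rT}$ families of tuples. By the Schwartz–Zippel lemma, a given $E$ vanishes on a given family with probability at most $(rD/p)^T$. Since $rD\le K$ and $p\ge K^{2r+4}$, the property fails with probability at most

$$r\,\big(K^r\,rD\,p^{-1/2}\big)^T\le rK^{-T}<1/2.$$

So a suitable $\psi$ exists. Trying every $\psi$, and checking it against every $E$ and every family, takes time $(Kp)^{O(rT)}$. By (3.1), this is at most $N$ for large $N$. ∎

**Definition 3.1.** A graph is *$(R,r)$-closed* if, for any two distinct non-adjacent vertices $u,v$, some set of at most $R$ other vertices meets every $u$–$v$ path with at most $r$ edges.

**Lemma 3.3.** *Let $R\ge1$ and $r\ge2$. An $(R,r)$-closed graph on $K$ vertices with no clique of size $t$ has at most $\Delta K$ edges, where $\Delta=4^rt+17rRK^{1/r}$.*

*Proof.* Suppose not, and pass to an induced subgraph of minimum degree at least $\Delta$. It is again $(R,r)$-closed. In particular, two distinct non-adjacent vertices have at most $R$ common neighbors.

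Let $w_0,\dots,w_r$ be a stationary random walk in this subgraph. Let $p_j$ be the probability that $w_0,\dots,w_j$ is an induced path. We bound $p_r$ from both sides.

*Upper bound.* Let $n_j$ be the largest number of induced paths with $j$ edges between two given vertices, so that $n_1=1$. For $2\le j\le r$ the ends of such a path are non-adjacent. The path therefore contains one of at most $R$ specified vertices, which splits it into two shorter induced paths. Hence

$$n_j\le R\sum_{i=1}^{j-1}n_in_{j-i}.$$

Comparison with the Catalan recurrence gives $n_j\le(4R)^{j-1}$. Given $w_0$, any particular path with $r$ edges is followed with probability at most $\Delta^{-r}$. Thus

$$p_r\le K(4R)^r\Delta^{-r}<4^{-r}.$$

*Lower bound.* Say that a neighbor $w'$ of $w$ *dominates* $w$ if it is adjacent to at least two thirds of the neighbors of $w$. Two vertices that dominate $w$ have at least $\Delta/3>R$ common neighbors, so they are adjacent. Hence fewer than $t$ vertices dominate $w$. Given $w_j$, the vertex $w_{j-1}$ is a uniform neighbor of $w_j$. It therefore dominates $w_j$ with probability at most $t/\Delta\le4^{-r}$.

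Now let $1\le j<r$. Suppose that $w_0,\dots,w_j$ is an induced path and that $w_{j-1}$ does not dominate $w_j$. The next vertex extends the induced path unless one of the following happens:

- it is adjacent to $w_{j-1}$;
- it equals $w_{j-1}$;
- it is a common neighbor of $w_j$ and some $w_i$ with $i\le j-2$.

These events have total probability at most $2/3+rR/\Delta<3/4$. So $p_{j+1}\ge(p_j-4^{-r})/4$. Since $p_1=1$, we obtain

$$p_r\ge4^{-(r-1)}-4^{-r}/3>4^{-r},$$

a contradiction. ∎

### 3.3 Proof of Theorem 3.1

**Packing a curve.** Put $M=\lceil3s/d^r\rceil$. For large $N$ we have $d^r\le s$, and so $Md^r\le4s$. The polynomials $f$, $f_{u,\sigma}$ and $\phi$ below have coefficients in $\mathbb F^M$ and degree less than $D$ in each variable.

Let $\mathcal E$ be the set of exponent vectors $(e_1,\dots,e_r)$ with $id\le e_i<(i+1)d$ for each $i$. It has $d^r$ elements. For a polynomial $\phi(X_1,\dots,X_r)$, concatenate in a fixed order the coefficients of the monomials with exponents in $\mathcal E$. Let $\pi(\phi)\in\mathbb F^{3s}$ consist of the first $3s$ entries. The map $\pi$ is linear.

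For every curve $\gamma$ of degree less than $d$, there is a symmetric polynomial $f(X_0,\dots,X_r)$ with

$$\pi\big(f(z,X_1,\dots,X_r)\big)=\gamma(z)\qquad\text{for all }z\in\mathbb F.\tag{3.4}$$

To see this, first obtain (3.4) without symmetry, using only monomials whose exponents $(e_0,e)$ satisfy $e_0<d$ and $e\in\mathcal E$. Then sum this polynomial over all permutations of the variables. The $r+1$ exponents of each monomial lie in different blocks of length $d$. So only the identity permutation contributes monomials that $\pi$ reads, and (3.4) is preserved.

**The instance.** The variables are $u\in[K]$. Take the points of Lemma 3.2 and write $\alpha_{u,\sigma}=a_\sigma(\alpha_u)$, so that $\alpha_{u,0}=\alpha_u$.

A label of $u$ is a triple $(f_{u,0},f_{u,1},f_{u,2})$ of symmetric polynomials in $X_1,\dots,X_r$. It is *valid* if (3.2) and (3.3) hold at $z=\alpha_u$ when $\pi(f_{u,\sigma})$ is used in place of $\gamma(a_\sigma(z))$.

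Write $X'=(X_2,\dots,X_r)$. The constraint on $\{u,v\}$ requires that both labels are valid and that

$$f_{u,\sigma}(\alpha_{v,\sigma'},X')=f_{v,\sigma'}(\alpha_{u,\sigma},X')\qquad\text{for all }\sigma,\sigma'\in\{0,1,2\}.\tag{3.5}$$

A label consists of at most $3MD^r\le12(r+1)^rs$ field elements. By (3.1), the alphabet has size $N^{O_r(1)}$, with an exponent independent of $k$. All constraints can therefore be listed in time $N^{O_r(1)}$.

**Completeness.** Take $\gamma$ from Lemma 3.1 and $f$ as in (3.4). Put $f_{u,\sigma}=f(\alpha_{u,\sigma},X_1,\dots,X_r)$. All labels are valid, and (3.5) follows from the symmetry of $f$.

**Soundness.** Suppose that $G_0$ has no $k$-clique. Fix a labeling, and let $G$ be the graph of satisfied constraints.

*Claim 1. The graph $G$ is $(r^2T,r)$-closed.*

Let $u,v$ be distinct and non-adjacent. If either label is invalid, its vertex is isolated and there is nothing to prove. Otherwise, for some $\sigma,\sigma'$, the polynomial

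$$E(X')=f_{u,\sigma}(\alpha_{v,\sigma'},X')-f_{v,\sigma'}(\alpha_{u,\sigma},X')$$

is non-zero.

Consider a path $u=w_0,w_1,\dots,w_j=v$ in $G$ with $2\le j\le r$. Put

$$(\phi_0,z_0)=(f_{u,\sigma},\alpha_{u,\sigma}),\qquad(\phi_j,z_j)=(f_{v,\sigma'},\alpha_{v,\sigma'}),$$

and $(\phi_i,z_i)=(f_{w_i,0},\alpha_{w_i})$ for $0<i<j$. Let $Y$ denote $r-j$ free variables. By (3.5) and symmetry, the polynomial

$$\phi_i(z_0,\dots,z_{i-1},z_{i+1},\dots,z_j,Y)$$

does not change when $i$ increases by one. Comparing $i=0$ with $i=j$ gives

$$E(\alpha_{w_1},\dots,\alpha_{w_{j-1}},Y)=0.$$

Expand $E$ in the variables $Y$, and fix a non-zero coordinate of one of the coefficients. This is a non-zero polynomial over $\mathbb F$ in $j-1$ variables, chosen independently of the path. It vanishes at $(\alpha_{w_1},\dots,\alpha_{w_{j-1}})$ for every such path. By Lemma 3.2, there are fewer than $T$ internally disjoint $u$–$v$ paths with $j$ edges.

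Take a maximal family of internally disjoint paths for each $j$. Their internal vertices number at most $r^2T$ and meet every $u$–$v$ path with at most $r$ edges. This proves the claim.

*Claim 2. The graph $G$ has no clique of size $t=2shk^2D+D+1$.*

Suppose that $C$ is such a clique, and fix $C_0\subseteq C$ of size $D$. By interpolation in $X_0$, there is a polynomial $f(X_0,\dots,X_r)$ with

$$f(\alpha_w,X_1,\dots,X_r)=f_{w,0}\qquad(w\in C_0).$$

By (3.5), the polynomials $f(X_0,X_1,X')$ and $f(X_1,X_0,X')$ agree whenever $X_0$ and $X_1$ are taken from the $D$ points $\alpha_w$, $w\in C_0$. Hence they are identical.

For $u\in C\setminus C_0$, $w\in C_0$ and any $\sigma$, we now have

$$f_{u,\sigma}(\alpha_w,X')=f_{w,0}(\alpha_{u,\sigma},X')=f(\alpha_w,\alpha_{u,\sigma},X')=f(\alpha_{u,\sigma},\alpha_w,X').$$

There are $D$ choices of $w$, so $f_{u,\sigma}=f(\alpha_{u,\sigma},X_1,\dots,X_r)$.

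The curve $\gamma(Z)=\pi(f(Z,X_1,\dots,X_r))$ has degree less than $D$. Since the labels in $C$ are valid, it passes at every $\alpha_u$ with $u\in C\setminus C_0$. These are $2shk^2D+1$ distinct points, contradicting Lemma 3.1. This proves the claim.

By Lemma 3.3 and (3.1), the graph $G$ has at most $\Delta K$ edges, where

$$\Delta=4^rt+17r^3T\Lambda=O_{k,r}(\Lambda^{4/3}).$$

For large $N$ we have $\Delta\le\Lambda^2=K^{2/r}$, which proves (ii). ∎

## 4 MRFS on interval matrices

We can now state the main results. The algorithm also handles non-negative row weights $w_I$.

**Theorem 4.1.** *There is a polynomial-time algorithm for MRFS on interval matrices that violates no bound and, for every non-empty feasible set $\mathcal T$, returns a feasible set of weight at least*

$$\frac{w(\mathcal T)}{\min\{(2+\sqrt2)\sqrt{|\mathcal T|},\ n\}}.$$

*For unit weights its ratio is at most $\min\{(2+\sqrt2)\sqrt{\mathrm{OPT}},n\}$.*

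Call an instance *restricted* if it is unweighted, its rows form a clique, every row is an equation with a positive integer right-hand side, and $L\le m$.

**Theorem 4.2.** *Let $0<\epsilon<1/2$. Unless FPT = W[1], no polynomial-time algorithm approximates MRFS on interval matrices, without violation, within $\mathrm{OPT}^{1/2-\epsilon}$ or within $n^{1-\epsilon}$. This holds even for restricted instances.*

**Theorem 4.3.** *For restricted instances without violation, approximation within $\log^cm$ is NP-hard for every constant $c>0$. Unless NP ⊆ QP, no polynomial-time algorithm has ratio $2^{\log^{1-\epsilon}m}$, for any fixed $\epsilon\in(0,1)$.*

### 4.1 The approximation algorithm

Fix a subpath $[i,j]$, which we call a *window*, and an edge $e=\{z-1,z\}$ in it. Consider the rows that lie in the window and contain $e$. A *right solution* is a vector $x\ge0$ supported on $[z-1,j]$. A *left solution* is one supported on $[i,z]$.

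For a right solution, the value of such a row $I$ is $\varphi(t_I)$, where $\varphi(t)=x([z-1,t])$. Every non-negative non-decreasing function $\varphi$ on $\{z,\dots,j\}$ arises in this way. Rounding each value of $\varphi$ down to the nearest element of $\{0\}\cup\{\ell_I\}_I$ preserves monotonicity and every satisfied row.

So the best right solution is found by a dynamic program over pairs $(t,y)$, with $y$ in this finite set:

$$V(t,y)=w(\{I:t_I=t,\ \ell_I\le y\le u_I\})+\max_{y'\le y}V(t-1,y'),\qquad V(z-1,\cdot)=0.$$

Left solutions are symmetric. Let $F(i,j)$ be the best weight obtained over all $e$ and both directions.

The algorithm chooses edge-disjoint windows that maximize the sum of their $F$-values, using the recurrence $W(j)=\max_{i<j}\{W(i)+F(i,j)\}$ with $W=0$ at the first vertex. It returns the sum of the corresponding vectors. Each vector, and each row counted for it, lies in its own window, so all counted rows are satisfied. Let ALG be their total weight.

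**Lemma 4.1.** *If $\mathcal C$ is a non-empty feasible clique inside $[i,j]$, then $F(i,j)\ge w(\mathcal C)/\sqrt{|\mathcal C|}$.*

*Proof.* Let $x$ satisfy $\mathcal C$, put $c_I=x(I)$, and let $e$ be a common edge. Order the rows by non-decreasing $c_I$, breaking ties by non-decreasing $t_I$. For $I$ before $J$, define

- $I\prec_1J$ if $c_I=c_J$ or $t_I<t_J$;
- $I\prec_2J$ if $c_I<c_J$ and $s_J<s_I$.

Both relations are transitive. At least one holds for each pair, since otherwise $J\subseteq I$ and $c_I<c_J$, which contradicts $x\ge0$.

On a $\prec_1$-chain, $c_I$ is a non-decreasing function of $t_I$, so a right solution satisfies the chain. Similarly, a left solution satisfies any $\prec_2$-chain. Hence every chain has weight at most $F(i,j)$.

For $\sigma=1,2$, let $b_\sigma(I)$ be the largest weight of a $\prec_\sigma$-chain ending in $I$. If $I\prec_\sigma J$, then $b_\sigma(J)-w_J\ge b_\sigma(I)$. The squares

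$$(b_1(I)-w_I,\ b_1(I)]\times(b_2(I)-w_I,\ b_2(I)]$$

are therefore pairwise disjoint, and they lie in $[0,F(i,j)]^2$. Comparing areas gives

$$F(i,j)^2\ge\sum_{I\in\mathcal C}w_I^2\ge w(\mathcal C)^2/|\mathcal C|.\qquad∎$$

*Proof of Theorem 4.1.* Sort $\mathcal T$ by left endpoint, and let $e$ be the first edge of a median row. At most half of the rows lie entirely to the left of $e$, and at most half entirely to its right. The rows containing $e$ form a clique. Remove them and recurse on the two windows on either side of $e$.

At depth $l\ge0$ this produces cliques in edge-disjoint windows, each with at most $|\mathcal T|/2^l$ rows. Let $w_l$ be their total weight. Lemma 4.1 gives $\mathrm{ALG}\ge w_l\,2^{l/2}/\sqrt{|\mathcal T|}$. Therefore

$$w(\mathcal T)=\sum_lw_l\le\mathrm{ALG}\,\sqrt{|\mathcal T|}\,\sum_{l\ge0}2^{-l/2}=(2+\sqrt2)\sqrt{|\mathcal T|}\;\mathrm{ALG}.$$

Finally, some edge is the first edge of rows of $\mathcal T$ with total weight at least $w(\mathcal T)/n$. One right solution satisfies all of these rows, so $\mathrm{ALG}\ge w(\mathcal T)/n$. ∎

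### 4.2 Proofs of Theorems 4.2 and 4.3

Both theorems rest on the following embedding.

**Lemma 4.2.** *Fix an integer $r\ge1$. Let $\Psi$ be a bipartite 2-CSP with $K$ variables and at most $\mu$ constraints on any pair. In polynomial time one can construct a restricted instance with $n=K-1$ and*

$$\mathrm{val}(\Psi)\le\mathrm{OPT}\le\mathrm{val}(\Psi)+8\mu K^{1+3/r}+1.$$

*Proof.* Number the variables so that every constraint joins some $i\le K_0$ to some $j>K_0$, where $1\le K_0<K$.

**Encoding the labels.** Let $[q]$ be the alphabet, and put $b=2r(Kq)^{2r}+1$ and $U=b^{2r}$. For $i\in[K]$ and $a\in[q]$, define

$$g(i,a)=\sum_{e=1}^{2r}\big((i-1)q+a\big)^e\,b^{e-1}.$$

Then $0<g(i,a)<U$. Adding at most $2r$ values of $g$ causes no carries in base $b$, so the sum reveals the first $2r$ power sums of the numbers $(i-1)q+a$. Newton's identities now give:

(B) If two sums of $l\le2r$ values of $g$ are equal, then they use the same multiset of pairs $(i,a)$.

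**The rows.** The path has vertices $1,\dots,K$. For each constraint on $i<j$ and each pair $(a,a')$ that it allows, add the row

$$x([i,j])=(j-i)U+g(j,a')-g(i,a).\tag{4.1}$$

Its right-hand side is an integer between $1$ and $KU$. To ensure that $L\le m$, also add the padding rows $x([K_0,K_0+1])=y$ for $y=1,\dots,KU$. At most one padding row can hold. Every row contains the edge $\{K_0,K_0+1\}$. Since $r$ is fixed, the instance has polynomial size.

**Completeness.** Given a labeling $(a_i)$, place vertex $i$ at position $iU+g(i,a_i)$. These positions increase, so their consecutive differences form a vector $x\ge0$. It satisfies one row (4.1) for each satisfied constraint.

**Soundness.** Let $x$ be any real vector, and put $y_i=x([1,i])-iU$, with $x([1,1])=0$. Row (4.1) holds exactly when

$$y_i-g(i,a)=y_j-g(j,a').$$

Say that a real number $z$ is *incident* to variable $i$ if $z=y_i-g(i,a)$ for some label $a$. That label is unique, and we denote it by $a_i(z)$. A *shift* is a number incident to at least two variables. Thus every satisfied row (4.1) comes from a shift incident to both of its variables.

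The bipartite incidence graph of variables and shifts has no cycle of length at most $4r$. Indeed, suppose that a cycle passes through distinct variables $i_1,\dots,i_l$ with $l\le2r$. It enters and leaves each $i_e$ with different labels $a_e\ne a'_e$. Summing the differences of consecutive shifts around the cycle gives

$$\sum_eg(i_e,a_e)=\sum_eg(i_e,a'_e),$$

contrary to (B).

In particular, two variables share at most one shift. Hence there are at most $K^2$ shifts, and each constraint of $\Psi$ has at most one satisfied row.

List the shifts as $z_1,z_2,\dots$ so that their degrees satisfy $d_1\ge d_2\ge\cdots$. Give each variable $i$ the label $a_i(z)$, where $z$ is the first shift incident to it. If there is no such shift, use any label.

If a satisfied row comes from a shift that is first for both of its variables, then this labeling satisfies the corresponding constraint. Let $e_l$ be the number of variables incident to $z_l$ for which $z_l$ is not first. At most $\mu\sum_le_ld_l$ satisfied rows (4.1) remain, and we bound this sum by two contractions.

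First contract each shift into one of its variables. The result is a graph on $K$ vertices with $\sum_l(d_l-1)$ edges. It has no cycle of length at most $2r$, because such a cycle would yield one of length at most $4r$ in the incidence graph. Since every $d_l\ge2$,

$$\sum_ld_l\le2\sum_l(d_l-1)\le4K^{1+1/r}.\tag{4.2}$$

Next, starting again from the incidence graph, contract each non-isolated variable into its first shift. This gives a graph on the shifts, again with no cycle of length at most $2r$. In it, $z_l$ has exactly $e_l$ edges to earlier shifts. Applying the girth bound to the first $l$ shifts gives

$$e_1+\dots+e_l\le2l^{1+1/r}\le2K^{2/r}\,l.$$

As the $d_l$ are non-increasing, summation by parts and (4.2) yield

$$\sum_le_ld_l\le2K^{2/r}\sum_ld_l\le8K^{1+3/r}.$$

Adding one for the padding rows completes the proof. ∎

*Proof of Theorem 4.2.* Fix an integer $r>3/\epsilon$, and let $(G_0,k)$ be an instance of Clique with $N$ vertices. If $N$ is below a suitable computable function of $k$, solve it by brute force.

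Otherwise, apply Theorem 3.1. Split the $K$ variables into two sets whose sizes differ by at most one, and keep only the constraints between the two sets. Apply Lemma 4.2 with the same $r$ and with $\mu=1$. The resulting restricted instance has $n=K-1$, and:

- if $G_0$ has a $k$-clique, then $\mathrm{OPT}\ge\lfloor K^2/4\rfloor\ge K^2/5$;
- otherwise, $\mathrm{OPT}\le K^{1+2/r}+8K^{1+3/r}+1\le10K^{1+3/r}$.

In the first case, an algorithm with ratio $\mathrm{OPT}^{1/2-\epsilon}$ or $n^{1-\epsilon}$ finds at least $K^{1+\epsilon}/5$ rows. For large $N$ this exceeds $10K^{1+3/r}$, so the algorithm distinguishes the two cases. The whole procedure takes time $N^{O(1)}$, with an exponent independent of $k$. Hence FPT = W[1]. ∎

*Proof of Theorem 4.3.* Let $\Psi$ be an instance from Proposition 2.1, of size $S$, with $K$ variables and at most $\mu$ constraints on any pair. We may assume that $\mathrm{val}(\Psi)\ge1$.

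Put $t=64\mu^2K^3$. Replace each variable by $t$ copies, and each constraint by the $t^2$ constraints between the copies of its two variables. The new value is exactly $t^2\,\mathrm{val}(\Psi)$. One inequality follows by copying a labeling. The other follows by choosing an independent random copy of each variable.

Apply Lemma 4.2 with $r=6$. Since $8\mu(Kt)^{3/2}=t^2$, we obtain

$$t^2\,\mathrm{val}(\Psi)\le\mathrm{OPT}\le t^2\big(\mathrm{val}(\Psi)+2\big)\le3t^2\,\mathrm{val}(\Psi).$$

The gap is thus preserved up to a factor of 3, and $m\le S^{O(1)}$. Both statements follow from Proposition 2.1, applied with a larger $c$ or a smaller $\epsilon$. ∎

## 5 Application to difference equations

Consider the problem of satisfying as many as possible of $m$ equations $Y_j-Y_i=c_{ij}$, with integer right-hand sides, in $n$ real unknowns. Several equations may involve the same pair of unknowns. Optimizing over the equations at a single unknown gives an $n$-approximation.

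**Corollary 5.1.** *For every fixed $\epsilon>0$, this problem has no polynomial-time $n^{1-\epsilon}$-approximation unless FPT = W[1]. For every constant $c$, approximation within $\log^cm$ is NP-hard. Both statements also hold for integer unknowns.*

*Proof.* Substitute $Y_i=x([1,i])$ in the instances of Section 4.2. The solution in the completeness proof of Lemma 4.2 is integral, and the soundness proof applies to arbitrary real vectors $x$. So the same gaps remain. ∎

## 6 Conclusion

For MRFS on interval matrices without violation, the best polynomial-time exponent is $1/2$ in terms of OPT and $1$ in terms of $n$, unless FPT = W[1]. A polylogarithmic ratio in the input size is impossible unless P = NP. The latter conclusion also applies to general 0/1-matrices with polynomially bounded data, since they include our instances.

Two questions remain open. In terms of the number of rows, the ratio lies between $2^{\log^{1-\epsilon}m}$ (unless NP ⊆ QP) and $O(\sqrt m)$, and we do not know where. Also, the number of columns in Theorem 4.2 grows with the input graph, so that theorem does not exclude good approximations in time $F(n)\,m^{O(1)}$ for an arbitrary function $F$.
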